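# Minimax Precision Matrix Estimation with Latent Factors and Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the precision matrix of a $p$-dimensional series with $K$ latent factors and a sparse idiosyncratic precision matrix, observed at $T$ time points. The inverse principal orthogonal decomposition (IPOD) of Tang, Fan and Kong was analyzed under exponentially fast mixing. We allow Gaussian errors with any memory parameter $d<1/2$ and spectral poles at unknown frequencies, and factors that may be trends or cycles. The estimator combines principal components with a Huber loss in the frequency domain. For $s$ nonzero entries per row, $d>1/4$ and $p\ge T$, we show under explicit growth conditions that it attains the minimax spectral norm rate
$$\sqrt s\,\Big(\frac{s\log p+K}{T}\Big)^{1-2d}+T^{d-1/2}.$$
We also find the minimax rates for $0<d\le1/4$, for weak sparsity and for the Frobenius norm. In the original mixing setting, the entrywise rate in the IPOD bounds, which is cubic in $K$, is replaced by $\sqrt{(\log p)/T}+\sqrt{K/p}$.

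**Key words:** Factor model, long memory, minimax rate, precision matrix.

## 1 Introduction

Large panels in finance, climate research and brain imaging often share two features. A few unobserved forces move most of the series, and what remains after their removal is persistent in time. A description of how the variables are connected has to accommodate both.

The usual description is the precision matrix. Latent variables turn a sparse precision matrix into a sparse matrix minus one of low rank [4]. For pervasive factors, one can remove principal components as in [5], apply the CLIME method [2] to the remainder, and restore the low rank part. With independent data and fixed $K$, Fan, Liu and Wang [6] obtained in this way the spectral norm rate $s_p\{\sqrt{(\log p)/T}+p^{-1/2}\}^{1-q}$, where $s_p$ measures $\ell_q$ sparsity. Tang, Fan and Kong [15] allow $K$ to grow and the data to be exponentially mixing. Their main result, Theorem 2.3 there, gives the rate $s_p\delta_T^{1-q}$ with
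$$\delta_T=\frac{K^3\sqrt{\log K}+K\sqrt{\log p}+K^2}{\sqrt T}+\frac{K^3}{\sqrt p}+\sqrt{\frac{\log p}{T}}.\tag{1.1}$$

The closest work on long memory is that of Shu and Nan [13], whose model has no factors. When autocorrelations decay as $h^{2d-1}$ with $d>1/4$, they bound the error of CLIME by $s_p(T^{2d-1}\log p)^{1-q}$. Their optimality results concern the range in which the rate for independent data persists. Recent papers treat simultaneous inference and testing under long memory [16, 17], and estimation and model selection in factor models with long memory [1]. We know of no published minimax rates for the precision matrix when latent factors and long memory are both present.

This paper makes two contributions. The first is an estimator, computed by principal components and convex programming, whose guarantee improves the main theorem of [15] in its own setting and remains valid without mixing. The second is a set of matching lower bounds, which show how memory interacts with sparsity and with the factors:

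- Beyond $d=1/4$, the exponent of the row sparsity falls from $1$ to $3/2-2d$.
- The factors can conceal $K$ frequencies of the errors, at a cost of $\sqrt s\,(K/T)^{1-2d}$.
- One persistent factor adds $T^{d-1/2}$ to the error for the full precision matrix, but not to the error for its sparse part.

Several ingredients are borrowed. The columnwise objective is a robust form of that of Liu and Luo [11], and the symmetrization is from [2]. The loss is Huber's [8], with a growing threshold as in [14]. Schur and Peters [12] treat a few frequencies as outliers in confounded regression. Our main lower bound follows the two-directional scheme of [3], with a new construction that uses the random graph bound of [10].

Section 2 gives the model, the method and the results, and Section 3 works out examples. The conditions are collected in Appendix A and the proofs in Appendix B.

## 2 The frequency domain approach and main results

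### 2.1 Model setting and method

We observe
$$y_t=Bf_t+\varepsilon_t\in\mathbb R^p,\quad t=1,\dots,T,\qquad\text{or}\qquad Y=FB'+E,\tag{2.1}$$
where $f_t\in\mathbb R^K$ is latent and $\mathbb E(F'F)=TI_K$. The errors form a centered stationary Gaussian process with covariance $\Sigma_\varepsilon=\Omega_\varepsilon^{-1}$. The targets are $\Omega_\varepsilon=(\omega_{ij})$ and
$$\Omega=(BB'+\Sigma_\varepsilon)^{-1}.$$
The latter is the inverse of $T^{-1}\sum_t\mathbb E\,y_ty_t'$. It is the precision matrix of $y_t$ when the factors are centered and stationary.

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $|\cdot|_\infty$ are the spectral, Frobenius, maximum column sum and maximum entry norms. As in [15], for fixed $0\le q<1$ and $s_p\ge1$ we use the class
$$\mathcal U(q,s_p)=\Big\{\Omega_\varepsilon\succ0:\ \|\Omega_\varepsilon\|_1\le M,\ \max_j\sum_i|\omega_{ij}|^q\le s_p\Big\}.$$

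Integrals over frequencies $\theta\in[-\pi,\pi]$ are taken against $d\theta/2\pi$, and a spectral density integrates to the variance. We write $g^*$ for the nonincreasing rearrangement of $|g|$. Fix $0<d<1/2$ and $L\geq1$. A stationary vector process $x_t$ has *memory at most $d$* if every linear combination $u'x_t$ has a spectral density $g_u$ with
$$g_u^*(x)\le L\,\mathrm{var}(u'x_t)\,x^{-2d},\qquad0<x<1.\tag{2.2}$$
This allows poles of order $|\theta-\theta_0|^{-2d}$ at unknown locations, which may depend on $u$.

The estimator has three steps. First, let $\widehat U$ and $\widehat\Lambda$ hold the $K$ leading eigenvectors and eigenvalues of $Y'Y/T$, and put $\widehat B=\widehat U\widehat\Lambda^{1/2}$.

Second, let $W$ be the symmetric orthogonal Hartley matrix, $W_{jt}=T^{-1/2}\mathrm{cas}(2\pi jt/T)$, where $\mathrm{cas}=\cos+\sin$. Let
$$H(z)=\max_{\|v\|_\infty\le\tau}\big(v'z-\|v\|_2^2/2\big)\tag{2.3}$$
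be the summed Huber loss with threshold $\tau$. For each $j\le p$, solve the convex problem
$$\min_{\|\gamma\|_1\le M,\ a\in\mathbb R^K}\ \frac1TH(WY\beta)-\beta_j+\lambda\|\gamma\|_1,\qquad\beta=\gamma+\widehat Ba.\tag{2.4}$$
Let $\widehat\gamma_j$ be the $\gamma$ part of any minimizer, or zero if there is none. Define the symmetric matrix $\widehat\Omega_\varepsilon$ by giving entries $(i,j)$ and $(j,i)$ whichever of $\widehat\gamma_{j,i}$ and $\widehat\gamma_{i,j}$ is smaller in absolute value.

Third, obtain $\widetilde\Omega_\varepsilon$ by clipping the eigenvalues of $\widehat\Omega_\varepsilon$ to $[1/M,M]$, and set
$$\widehat\Omega=\widetilde\Omega_\varepsilon-\widetilde\Omega_\varepsilon\widehat B(I_K+\widehat B'\widetilde\Omega_\varepsilon\widehat B)^{-1}\widehat B'\widetilde\Omega_\varepsilon.\tag{2.5}$$

We treat $K$ as known. By Lemma B.4, with probability tending to one it equals the number of eigenvalues of $Y'Y/T$ above $p/\log\min(p,T)$.

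### 2.2 Main results

All limits are taken as $T,p\to\infty$. For $0<x\le1$ put
$$\phi_d(x)=\begin{cases}x^{1/2},&d<1/4,\\ \{x\log(e/x)\}^{1/2},&d=1/4,\\ x^{1-2d},&d>1/4,\end{cases}$$
and put $\phi_d(x)=1$ for $x>1$. Let $\Gamma_T=\sup_{\|u\|_2=1}\|\mathrm{cov}(Eu)\|_2$. Lemma B.1 gives $\Gamma_T\le CT^{2d}$.

**Theorem 2.1.** *Assume Conditions 1–4 in Appendix A. Let $k\ge1$ and $\delta\to0$ satisfy*
$$\delta\ge\phi_d\Big(\frac{k\log p}T\Big)+\Big(\frac KT\Big)^{1-2d}+\sqrt{\frac Kp}+\frac{k\log p}p,\tag{2.6}$$
$$\max_j\sum_i\min\{1,\sqrt k\,|\omega_{ij}|/\delta\}\le k.\tag{2.7}$$
*Put $m=\lceil k\log p\rceil+K$, $\tau=C_1\sqrt{T\delta/m}$ and $\lambda=C_2\delta/\sqrt k$, where first $C_1$ and then $C_2$ are chosen large enough in terms of $(M,L,d)$. With probability tending to one, uniformly over the models satisfying these assumptions,*
$$\|\widehat\Omega_\varepsilon-\Omega_\varepsilon\|_2\le C\sqrt k\,\delta,\qquad\|\widehat\Omega-\Omega\|_2\le C\big(\sqrt k\,\delta+\sqrt{\Gamma_T/T}\big),$$
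$$p^{-1}\|\widehat\Omega_\varepsilon-\Omega_\varepsilon\|_F^2+p^{-1}\|\widehat\Omega-\Omega\|_F^2\le C\delta^2.$$

Condition (2.7) holds throughout $\mathcal U(q,s_p)$ if $s_p\le k^{1-q/2}\delta^q$, and also if $M\le\sqrt k\,\delta$.

We first specialize to the setting of [15]. The eigenvalue bound in the next statement is not displayed there, but it is assumed in the results of [5] on which the proofs there rely.

**Corollary 2.1.** *Under the assumptions of Theorem 2.3 of [15], with $K\ge1$ and $\lambda_{\min}(\Omega_\varepsilon)\ge1/M$, the estimator (2.5) can be tuned so that*
$$\|\widehat\Omega-\Omega\|_2=O_p(s_p\eta^{1-q}),\quad p^{-1}\|\widehat\Omega-\Omega\|_F^2=O_p(s_p\eta^{2-q}),\quad\eta=\sqrt{\frac{\log p}T}+\sqrt{\frac Kp}.$$

Here $\eta\le\delta_T$ always, and $\eta\le\delta_T/K$ shows that the gain is of polynomial order in $K$.

We next turn to optimality. Let $\mathcal P$ be the class of models satisfying Conditions 1–3. Define $(k_*,\delta_*)$ by
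$$s_p=k_*^{1-q/2}\delta_*^q,\qquad\delta_*=\phi_d\Big(\frac{k_*\log p}T\Big)+\Big(\frac KT\Big)^{1-2d}.\tag{2.8}$$
The solution exists and is unique, because the first equation makes $k_*$ a continuous nonincreasing function of $\delta_*$. For $q=0$ we have $k_*=s_p$.

**Theorem 2.2.** *Let $M\ge2$, and let $L$ and $s_p$ exceed constants depending only on $d$. Assume Condition 4, $K\ge1$ and $k_*\delta_*^2\le1/\log p$. Assume $p\ge T$ if $d>1/4$, and $p\ge T^2$ otherwise. Then the minimax rates over $\mathcal P$ are as follows.*

| Target | Spectral norm | Squared Frobenius norm divided by $p$ |
|---|---|---|
| $\Omega_\varepsilon$ | $\sqrt{k_*}\,\delta_*$ | $\delta_*^2$ |
| $\Omega$ | $\sqrt{k_*}\,\delta_*+T^{d-1/2}$ | $\delta_*^2$ |

*Precisely, with $k=k_*$ and $\delta=3\delta_*$, the losses of our estimators are at most $C$ times these rates with probability tending to one. Conversely, for large $T$, each of the four losses and any estimator, there is a model in $\mathcal P$ under which the loss is at least $c$ times the rate with probability at least $1/4$.*

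The restriction on $k_*\delta_*^2$ asks that the spectral rate tend to zero at a logarithmic speed, much as in [3]. The lower bounds for the terms $(K/T)^{1-2d}$ and $T^{d-1/2}$ use deterministic factors. We do not claim that these two terms are necessary when the factors must satisfy Condition 3(b). As in [15], the tuning depends on the parameters of the class.

## 3 Examples

The examples are analytical. We take $q=0$ and write $s=s_p$.

### 3.1 Weak dependence

In the setting of Corollary 2.1, suppose that $s(\log p)/\min(p,T)\to0$. Theorem 2.1 with $k=s$ and $d=1/8$ gives the spectral norm rate
$$s\sqrt{\frac{\log p}T}+\sqrt{\frac{sK}p}+\frac{s^{3/2}\log p}p.$$
Even for fixed $K$, the last two terms are of smaller order than the term $s/\sqrt p$ of [6, 15] whenever $s\to\infty$ and $s\le\sqrt p$.

### 3.2 Long memory

Let $\varepsilon_t$ be any linear mixture of independent Gaussian series, each satisfying (2.2) with its own poles. The functional $g\mapsto\int_0^xg^*$ is subadditive, so $\varepsilon_t$ satisfies (2.2) with constant $L/(1-2d)$. Fractional and seasonal long memory can therefore occur together.

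Take $d=1/3$ and $p=T$. Without factors, the bound of [13] is $sT^{-1/3}\log p$, while Theorem 2.1 gives $s^{5/6}\{(\log p)/T\}^{1/3}$. Up to logarithms, the range of guaranteed consistency grows from $s\ll T^{1/3}$ to $s\ll T^{2/5}$. The two sets of assumptions are not nested, since [13] restricts only the individual coordinates and allows non-Gaussian data.

Now add $K\asymp T^{0.3}$ factors. Each term of the minimax rate for $\Omega$ can dominate:

- For bounded $s$, the rate is $T^{-1/6}$ and comes from one persistent factor.
- For $s\asymp T^{0.2}$, it is $T^{-2/15}$ and comes from the concealed frequencies.
- For $s\asymp T^{0.34}$, it is $T^{-1/20}(\log p)^{1/3}$ and comes from the unknown graph.

# Appendices

## A Technical conditions

**Condition 1.** The process $\varepsilon_t$ is centered, stationary and Gaussian with memory at most $d$. Moreover, $\Omega_\varepsilon\in\mathcal U(q,s_p)$ and $\lambda_{\min}(\Omega_\varepsilon)\ge1/M$.

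**Condition 2.** $|B|_\infty\le M$ and $\lambda_{\min}(B'B)\ge p/M$.

**Condition 3.** One of the following holds.

(a) $F$ is independent of $E$, possibly deterministic, and $\lambda_{\min}(F'F)\ge T/M$.

(b) The process $(\varepsilon_t',f_t')'$ is centered, stationary and Gaussian, with covariance $\mathrm{diag}(\Sigma_\varepsilon,I_K)$ and memory at most $d$.

**Condition 4.** $K+\log p\le T^{1-2d}$ and $K^2\le p$.

Case (a) leaves the dynamics of the factors free. Case (b) allows correlation between factors and errors at nonzero lags, as [15] does. When $K=0$, all statements about factors are vacuous.

## B Proofs

Constants $c,C$ depend only on $(M,L,d)$ unless stated otherwise. Sections B.1–B.5 use the assumptions of Theorem 2.1.

Put $\sigma=\sqrt{T\delta/m}$, so that $\tau=C_1\sigma$. On $(0,1]$, the function $\phi_d(x)/\sqrt x$ is nonincreasing and $x^{1-2d}\le\phi_d(x)\le Cx^{1/2-d}$. Hence (2.6) gives $m=o(T)$, $m/p\le2\delta$, and
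$$(m/T)^{1-2d}\le2\delta,\quad(T/m)^d\le2\sigma,\quad\phi_d(m/T)\le C\min\{\sqrt\delta,\ \delta\sqrt{1+K/k}\}.\tag{B.1}$$

Let $\psi_\alpha$ clip each coordinate to $[-\alpha,\alpha]$, so that $\nabla H=\psi_\tau$. Define two norms on $\mathbb R^T$:
$$\|y\|_\circ=\frac1m\max_{\|v\|_\infty\le1,\ \|v\|_1\le m}v'y,\qquad\|y\|_\diamond=\frac1m\max_{\|v\|_\infty\le1,\ \|v\|_2^2\le m}v'y.$$
The first is the mean of the $m$ largest $|y_t|$. Clearly $\|y\|_\circ\le\|y\|_\diamond$ and $\sqrt m\|y\|_\diamond\le\|y\|_2\le m\|y\|_\diamond$. Also,
$$\|y\|_\circ\le\alpha\ \Longrightarrow\ y-\psi_\alpha(y)\text{ has at most $m$ nonzero entries and $\ell_1$ norm at most }m\alpha.\tag{B.2}$$

### B.1 Lemma B.1 and its proof

**Lemma B.1.** *Let $\zeta\in\mathbb R^T$ be a stretch of a stationary series whose spectral density satisfies $g^*(x)\le Cx^{-2d}$. Then $\mathrm{cov}(W\zeta)\preceq\mathrm{diag}(G)$ for a vector $G$ whose $j$th largest entry is at most $C(T/j)^{2d}$.*

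*Proof.* For $v\in\mathbb R^T$ let $P_v(\theta)=\sum_t(Wv)_te^{it\theta}$. With indices taken modulo $T$,
$$\mathrm{var}(v'W\zeta)=\int|P_v|^2g,\qquad|P_v(2\pi j/T)|^2=T(v_j^2+v_{-j}^2)/2.$$
The Marcinkiewicz–Zygmund inequality [18, Chapter X, §7] states that polynomials of degree less than $T$ in $e^{i\theta}$ satisfy $\int|P|^r\le C_rT^{-1}\sum_j|P(2\pi j/T)|^r$ for $1<r<\infty$. Thus $\|P_v\|_{L^r}\le C_r\|\sqrt Tv\|_{L^r}$, where $\{1,\dots,T\}$ carries the uniform probability measure.

Fix a correlation matrix $R$, let $Z\sim N(0,R)$, and put $\mathcal Sv=(\mathbb E|P_{\mathrm{diag}(v)Z}|^2)^{1/2}$. This operator is sublinear. By Jensen's inequality, $\|\mathcal Sv\|_{L^r}\le C_r\|\sqrt Tv\|_{L^r}$ for $2\le r<\infty$, uniformly in $R$.

A sublinear operator bounded on two $L^r$ spaces is bounded on the Lorentz spaces $L^{r,2}$ for intermediate $r$ [7, Theorem 1.4.19]. For $r=2/(1-2d)$, the squared $L^{r,2}$ norm of $h$ is $\int_0^1h^*(x)^2x^{-2d}dx$. So, for $\Xi=\mathrm{diag}(v)R\,\mathrm{diag}(v)$, the rearrangement inequality gives
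$$\mathrm{tr}\{\Xi\,\mathrm{cov}(W\zeta)\}=\int(\mathcal Sv)^2g\le C\sum_j(T/j)^{2d}(v_j^*)^2=\max_{G\in\mathcal G}\mathrm{tr}\{\Xi\,\mathrm{diag}(G)\}.$$
Here $\mathcal G$ is the convex hull of the permutations of $(C(T/j)^{2d})_{j\le T}$.

Every positive semidefinite $\Xi$ has this form. As in Pietsch's factorization argument, the minimax theorem on $\{\Xi\succeq0,\ \mathrm{tr}\,\Xi=1\}\times\mathcal G$ yields one $G\in\mathcal G$ that works for all $\Xi$. Its $j$th largest entry is at most $Cj^{-1}\sum_{i\le j}(T/i)^{2d}\le C(T/j)^{2d}$. □

### B.2 Lemma B.2 and its proof

**Lemma B.2.** *Let $\zeta,\widetilde\zeta$ be centered, jointly stationary Gaussian series as in Lemma B.1, and put $y=W\zeta$, $z=W\widetilde\zeta$. For $D\ge1$ there are constants $C_D,C_D'$ such that, with $\alpha=C_D\sigma$ and any $1\le x\le m$, with probability at least $1-6e^{-Dx}$,*
$$\|y\|_\circ,\|z\|_\circ\le\alpha,\qquad|T^{-1}\psi_\alpha(y)'z-\mathrm{cov}(\zeta_t,\widetilde\zeta_t)|\le C_D'\{\delta+\phi_d(x/T)\}.$$

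*Proof.* Let $G$ be the sum of the two vectors from Lemma B.1, and let $I$ index its $m$ largest entries. Put
$$R(y)=m^{-1}\|y_I\|_1+m^{-1/2}\max_{S\subset I^c,\,|S|\le m}\|y_S\|_2\ \ge\ \|y\|_\circ.$$
The second term is at most $(m^{-1}\sum_{t\notin I}|y_t|^{2/d})^{d/2}$. The bounds on $G$ therefore give $\mathbb ER(y)\le C(T/m)^d$. As a function of a standard Gaussian vector, $R(y)$ has Lipschitz constant at most
$$m^{-1}\Big(\sum_{t\in I}G_t\Big)^{1/2}+m^{-1/2}\max_{t\notin I}G_t^{1/2}\le C(T/m)^d/\sqrt m.$$
By Gaussian concentration and (B.1), $R(y),R(z)\le\alpha$ with probability at least $1-2e^{-Dm}$. On this event, (B.2) gives
$$|\psi_\alpha(y)'z-y_{I^c}'z_{I^c}|\le\alpha\|z_I\|_1+mR(y)R(z)\le2m\alpha^2=2C_D^2T\delta.$$

Since $W$ is orthogonal, the mean of $y_{I^c}'z_{I^c}$ differs from $T\,\mathrm{cov}(\zeta_t,\widetilde\zeta_t)$ by at most $\sum_IG_t\le CT\delta$.

For $X\sim N(0,V)$, we have $|\|X\|_2^2-\mathrm{tr}V|\le2\|V\|_F\sqrt u+2\|V\|_2u$ with probability at least $1-2e^{-u}$ [9, Lemma 1]. Apply this with $u=Dx$ to $(y\pm z)_{I^c}$, whose covariances are at most $2\,\mathrm{diag}(G_{I^c})$. We have $\sum_{I^c}G_t^2\le CT^2\phi_d(m/T)^2/m$ and $\max_{I^c}G_t\le C(T/m)^{2d}$. By polarization, $y_{I^c}'z_{I^c}$ is within
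$$CDT\sqrt{x/m}\,\phi_d(m/T)\le CDT\phi_d(x/T)$$
of its mean. □

### B.3 Lemma B.3 and its proof

Define a norm on $\mathbb R^p$, which dominates the Euclidean norm, by
$$\|v\|_*=\min\big\{\|u\|_2+\|u\|_1/\sqrt k+\sqrt{1+K/k}\,\|w\|_2:\ v=u+w,\ w\in\mathrm{col}(B)\big\}.$$

**Lemma B.3.** *With probability tending to one, $\lambda_{\min}(F'F)\ge cT$, and every $v\in\mathbb R^p$ admits a splitting $WEv=y^\flat+y^\sharp$ such that*
$$\|y^\flat\|_\infty+\|y^\sharp\|_1/m\le C\sigma\|v\|_*,\tag{B.3}$$
$$|T^{-1}(y^\flat)'WEu-v'\Sigma_\varepsilon u|\le C\delta\|v\|_*\|u\|_*\quad\text{for all }u\in\mathbb R^p,\tag{B.4}$$
$$|(y^\flat)'\xi|\le Cm\sigma\|v\|_*\|\xi\|_\diamond\quad\text{for all }\xi\in\mathrm{col}(WF).\tag{B.5}$$

*Proof.* Let $\mathcal N_1$ be a union of $1/2$-nets of the unit spheres of the coordinate subspaces of dimension $\lceil k\rceil$. Let $\mathcal N_2$ be such a net for $\mathrm{col}(B)$. Their sizes are at most $e^{Ck\log p}$ and $5^K$. Give the points of $\mathcal N_1$ weight $1$ and those of $\mathcal N_2$ weight $\sqrt{1+K/k}$.

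Cutting a vector $u$ into blocks of $\lceil k\rceil$ coordinates, in decreasing order of magnitude, gives pieces whose Euclidean norms sum to at most $\|u\|_2+\|u\|_1/\sqrt k$. Hence every $v$ can be written as $\sum a_iv_i$, where the $v_i$ are net points with weights $w_i$, $a_i\ge0$, and $\sum a_iw_i\le2\|v\|_*$.

Apply Lemma B.2 to all pairs of net points, with $D$ a large constant. Use $x=k\log p$ for pairs from $\mathcal N_1$ and $x=m$ otherwise. By a union bound and (B.1), all these bounds hold with probability tending to one, and the error for the pair $(v_i,v_l)$ is at most $C\delta w_iw_l$. Set $y^\flat=\sum a_i\psi_\alpha(WEv_i)$. Then (B.2) gives (B.3), and expanding $u$ in net points gives (B.4).

It remains to prove $|\psi_\alpha(y)'\xi|\le Cm\sigma\|\xi\|_\diamond$ for each $y=WEv_i$, and to bound $F'F$ in case (b).

*Case (a).* Condition on $F$. It suffices to consider $\xi$ in a $1/2$-net, of size at most $5^K$, of the $\diamond$-unit sphere of $\mathrm{col}(WF)$. Put $\xi^\flat=\psi_1(\xi)$. By (B.2), $\|\xi-\xi^\flat\|_1\le m$. Also
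$$\|\xi^\flat\|_2^2\le\xi'\xi^\flat\le\max(m,\sqrt m\|\xi^\flat\|_2),$$
so $\|\xi^\flat\|_2^2\le m$. Lemma B.1 now gives $\mathrm{var}(y'\xi^\flat)\le Cm\sigma^2$. With probability tending to one, $|y'\xi^\flat|\le Cm\sigma$ for all of the at most $e^{Cm}$ pairs. The claim follows from
$$\psi_\alpha(y)'\xi=\psi_\alpha(y)'(\xi-\xi^\flat)+y'\xi^\flat-\{y-\psi_\alpha(y)\}'\xi^\flat.$$

*Case (b).* For unit $b$ we have $\|\mathrm{cov}(Fb)\|_2\le CT^{2d}$. Gaussian concentration, a net and $K\le T^{1-2d}$ give $\|F\|_2^2\le C_3T$ with probability tending to one, where $C_3\ge1$.

Take a $1/(4C_3)$-net of the unit sphere of $\mathbb R^K$. For $b_0$ in this net, apply Lemma B.2 with $x=m$ to $(Ev_i,Fb_0)$ and to $(Fb_0,Fb_0)$. By (B.1), the first family of bounds gives
$$|\psi_\alpha(y)'WFb|\le CT\sqrt\delta\,\|b\|_2\quad\text{for all }b.$$
For a unit vector $b$ with nearest net point $b_0$, put $v=\psi_\alpha(WFb_0)$. The second family gives $v'WFb\ge T/2-T/4$. Since $\|v\|_2\le C\sqrt T$ and $\|v\|_\infty\le C\sqrt{T/m}$, we obtain $\|WFb\|_\diamond\ge c\sqrt{T/m}\,\|b\|_2$ for all $b$. This proves the claim, and also $\|Fb\|_2\ge c\sqrt T\|b\|_2$. □

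### B.4 Lemma B.4 and its proof

Let $P$ be the orthogonal projection onto $\mathrm{col}(B)$, and put $\varrho^2=\Gamma_T/T+1/p$.

**Lemma B.4.** *With probability tending to one, the $K$th eigenvalue of $Y'Y/T$ is at least $cp$, the next is at most $Cp\varrho^2$, and $\|(I-P)\widehat U\|_2\le C\varrho$. Moreover, $Q=\widehat U(B'\widehat U)^{-1}$ exists, and for all $b\in\mathbb R^K$,*
$$\|Qb\|_2\le\frac{C\|b\|_2}{\sqrt p},\qquad\|Qb\|_*\le C\|b\|_2\Big\{\frac1{\sqrt p}+\frac1{\sqrt{k(K+\log p)}}\Big\}.\tag{B.6}$$

*Proof.* Gaussian concentration on a net of the unit sphere of $\mathbb R^p$ gives $\|E\|_2\le C(\sqrt T+\sqrt{p\Gamma_T})\le C\varrho\sqrt{pT}$. The $K$th singular value of $FB'$ is at least $c\sqrt{pT}$, and $\varrho\to0$. Weyl's inequality gives the eigenvalue bounds. The identity $(I-P)Y'=(I-P)E'$ then gives the bound on $(I-P)\widehat U$.

It follows that $\|Q\|_2\le C/\sqrt p$ and $\|(I-P)Qb\|_1\le C\varrho\|b\|_2$. Split $Qb=(I-P)Qb+PQb$ in the definition of $\|\cdot\|_*$. Condition 4 gives $\varrho^2+K/p\le C/(K+\log p)$, and (B.6) follows. □

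### B.5 Proof of Theorem 2.1

We work on the events of Lemmas B.3 and B.4, which do not depend on $j$. Reparametrize (2.4) by $\gamma$ and $b=B'\beta$. Then
$$\beta=\gamma-QB'\gamma+Qb,\qquad WY\beta=WE\beta+\xi,\qquad\xi=WFb.$$
Since $\|B'u\|_2\le M\sqrt K\|u\|_1$, (B.6) gives
$$\|QB'u\|_2\le C\delta\|u\|_1,\qquad\|QB'u\|_*\le C(\delta+k^{-1/2})\|u\|_1.\tag{B.7}$$
If $\|\xi\|_\diamond\le\tau/2$, then $\|b\|_2\le Cm\tau/\sqrt T=CC_1\sqrt{m\delta}$. For large $T$ this implies
$$\|Qb\|_2\le CC_1\delta,\qquad\|Qb\|_*\le CC_1\sqrt\delta\le1.\tag{B.8}$$
For such $b$ and feasible $\gamma$, we thus have $\|\beta\|_*\le C$ with $C$ free of $C_1$. For large $C_1$, the splitting $WE\beta=y^\flat+y^\sharp$ satisfies
$$\|y^\flat\|_\infty\le C\sigma\le\tau/2,\qquad\|y^\sharp\|_1\le Cm\sigma\le m\tau/2.$$
By (B.3) and (B.4), $|T^{-1}\|y^\flat\|_2^2-\beta'\Sigma_\varepsilon\beta|\le C\delta$.

*Step 1: the fitted factor part is small.* Fix a feasible $\gamma$. Dropping $y^\sharp$ changes $H/T$ by at most $\tau\|y^\sharp\|_1/T\le CC_1\delta$. At $b=0$, therefore,
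$$T^{-1}H(WY\beta)\le\beta'\Sigma_\varepsilon\beta/2+CC_1\delta.$$
If instead $\|\xi\|_\diamond=\tau/2$, let $v$ attain the maximum defining this norm. Using $y^\flat+\tau v/2$ in (2.3) gives
$$H(y^\flat+\xi)\ge\|y^\flat\|_2^2/2+\xi'y^\flat+m\tau^2/8.$$
By (B.5),
$$T^{-1}H(WY\beta)\ge\beta'\Sigma_\varepsilon\beta/2+(C_1^2/8-CC_1)\delta.$$
By (B.8), the two values of $\beta'\Sigma_\varepsilon\beta/2-\beta_j$ differ by at most $CC_1\delta$. For large $C_1$, the objective is thus strictly larger on $\{\|\xi\|_\diamond=\tau/2\}$ than at $b=0$. By convexity and compactness, (2.4) has a minimizer, and every minimizer satisfies $\|\xi\|_\diamond<\tau/2$. From now on, constants may depend on $C_1$.

*Step 2: column errors.* Let $\omega_j$ be the $j$th column of $\Omega_\varepsilon$. At a minimizer, put $h=\widehat\gamma_j-\omega_j$, $\bar h=h-QB'h$ and $z=WE\bar h$. Moving $\gamma$ toward $\omega_j$ with $b$ fixed cannot decrease the objective, so
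$$T^{-1}\psi_\tau(WY\beta)'z-\bar h_j\le\lambda(\|\omega_j\|_1-\|\widehat\gamma_j\|_1).\tag{B.9}$$

Put $\xi^\flat=\psi_{\tau/2}(\xi)$. Since $\|y^\flat+\xi^\flat\|_\infty\le\tau$ and clipping is 1-Lipschitz, (B.2) gives
$$\psi_\tau(WY\beta)=y^\flat+\xi^\flat+r,\qquad\|r\|_\infty\le2\tau,\quad\|r\|_1\le m\tau.$$
By (B.3), $|r'z|\le2m\tau\|z\|_\circ\le CT\delta\|\bar h\|_*$. Splitting $z$ as in Lemma B.3, we have
$$z'\xi^\flat=(z^\sharp)'\xi^\flat+(z^\flat)'\xi-(z^\flat)'(\xi-\xi^\flat).$$
By (B.3) and (B.5), each term is at most $CT\delta\|\bar h\|_*$ in absolute value. With (B.4), the left side of (B.9) is therefore at least
$$(\beta-\omega_j)'\Sigma_\varepsilon\bar h-C\delta\|\bar h\|_*.$$

Since $\|h\|_1\le2M$, (B.7) and (B.8) show that $\beta-\omega_j$ and $\bar h$ are within Euclidean distance $C\delta$ of $h$. They also give $\|\bar h\|_*\le\|h\|_2+C\|h\|_1/\sqrt k+C\delta$.

By (2.7), at most $k$ entries of $\omega_j$ exceed $\delta/\sqrt k$ in magnitude, and the others have $\ell_1$ norm at most $\sqrt k\delta$. So the right side of (B.9) is at most $\lambda(2\sqrt k\|h\|_2+2\sqrt k\delta-\|h\|_1)$. For large $C_2$, and with constants now depending on $C_2$ as well,
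$$\frac{\|h\|_2^2}{2M}+\frac\lambda2\|h\|_1\le C\delta\|h\|_2+C\delta^2.$$
Thus, simultaneously for all $j$,
$$\|\widehat\gamma_j-\omega_j\|_2\le C\delta,\qquad\|\widehat\gamma_j-\omega_j\|_1\le C\sqrt k\,\delta.$$

*Step 3: symmetrization.* Put $Z_{ij}=|\widehat\gamma_{j,i}-\omega_{ij}|$. The error in entry $(i,j)$ of $\widehat\Omega_\varepsilon$ is at most $Z_{ij}+Z_{ji}$, which gives the Frobenius bound.

Let $S=\{(i,j):|\omega_{ij}|>\delta/\sqrt k\}$. The restriction of $Z$ to $S$ has at most $k$ entries per row, and its columns have Euclidean norm at most $C\delta$. By the Cauchy–Schwarz inequality, its spectral norm is at most $C\sqrt k\delta$. Off $S$, the error matrix is symmetric with entries bounded by $Z_{ij}+2|\omega_{ij}|$, so its absolute column sums are at most $C\sqrt k\delta$. This gives the spectral bound. Clipping the eigenvalues at most doubles either error.

*Step 4: the full matrix.* Put $\Omega^\dagger=(\widehat B\widehat B'+\Sigma_\varepsilon)^{-1}$. Then
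$$\widehat\Omega-\Omega^\dagger=\widehat\Omega\,\widetilde\Omega_\varepsilon^{-1}(\widetilde\Omega_\varepsilon-\Omega_\varepsilon)\Sigma_\varepsilon\Omega^\dagger,$$
and each of the four outer factors has spectral norm at most $M$.

Choose an orthonormal basis $U$ of $\mathrm{col}(B)$ with $\|U-\widehat U\|_2\le C\varrho$, and put $\Lambda=U'BB'U$. Then
$$\Omega=\Omega_\varepsilon-\Omega_\varepsilon U(\Lambda^{-1}+U'\Omega_\varepsilon U)^{-1}U'\Omega_\varepsilon,$$
and the same formula with $(\widehat U,\widehat\Lambda)$ gives $\Omega^\dagger$. Both $\Lambda^{-1}$ and $\widehat\Lambda^{-1}$ have norm at most $C/p$. Hence $\Omega^\dagger-\Omega$ has spectral norm at most $C\varrho$ and rank at most $2K$. For $K\ge1$ we have $\varrho\le\sqrt{\Gamma_T/T}+\delta$ and $K\varrho^2/p\le\delta^2$. The theorem follows. □

### B.6 Proof of Corollary 2.1

For a centered Gaussian pair with correlation $r$, the probability that both coordinates are positive is $1/4+\arcsin(r)/2\pi$. So the lag $h$ autocorrelation of any linear combination of $(\varepsilon_t',f_t')'$ is at most $2\pi$ times the mixing coefficient in absolute value. These coefficients are summable. Hence Conditions 1 and 3(b) hold with $d=1/8$, and $\Gamma_T=O(1)$.

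The eigenvalue and loading assumptions of [15] give Condition 2. Its growth assumptions give $K\le T^{1/4}$, $\eta\to0$ and Condition 4.

Take $k=\min(s_p\eta^{-q},M/\eta)$ and $\delta=3\sqrt k\,\eta$. Then $\delta\to0$ and (2.7) holds. Also $(K/T)^{3/4}\le\eta$, and $k\le M\sqrt p$ gives $k(\log p)/p\le\sqrt k\,\eta$ for large $p$. Thus (2.6) holds, and Theorem 2.1 applies. □

### B.7 Proof of Theorem 2.2

The assumptions give $\delta_*\to0$, $k_*\ge s_p$ and $\delta_*^2\ge k_*(\log p)/T$. For $k=k_*$, each of the last two terms of (2.6) is at most $\delta_*$. The upper bounds therefore follow from Theorem 2.1.

For the lower bounds, note that $p\ge k_*^{2+c}$ for some $c>0$. If $p\ge T^2$, this follows from $k_*^2\le T$. If $d>1/4$, it follows from $p\ge T$ and $k_*(k_*/T)^{2-4d}\le1$.

Put $n=\lfloor p/4\rfloor$. Let $B_0$ vanish on the first $2n$ rows. On the other rows, let it consist of $K$ columns of the unnormalized Hartley matrix of order $p-2n$. Then $|B_0|_\infty\le\sqrt2$ and $B_0'B_0=(p-2n)I_K$.

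We use the following form of Assouad's argument. Let $\nu$ be uniform on $\{\pm1\}^n$. Suppose that, for each $i$, the laws of the data given $\nu_i=1$ and $\nu_i=-1$ are within total variation distance $0.02$. Any estimator of $\nu$ then makes at least $0.49n$ errors on average, so
$$\mathbb P(\text{at least $n/4$ signs are wrong})\ge0.32.\tag{B.10}$$

*Step 1: spectral weights.* Put $\theta_j=\pi j/T$ for $-T<j\le T$. We construct even, nonnegative trigonometric polynomials $g$ and $r$ of degree less than $T/2$, and a set $J$ of at most $K$ indices, such that with $r_j=r(\theta_j)$,
$$\int g=\int gr=1,\quad g(\theta)\le C|\theta|^{-2d},\quad r\le\frac C{\delta_*},\quad\sum_{j\notin J}r_j^2\le\frac{Ck_*\log p}{\delta_*^2}.\tag{B.11}$$

Let $\Phi_\ell$ be the Fejér kernel of degree $\ell-1$. It satisfies $\Phi_\ell(\theta)\le C\ell(1+\ell|\theta|)^{-2}$, and $\Phi_\ell\ge c\ell$ on $|\theta|\le1/\ell$. Let $g$ be its convolution with the density proportional to $|\theta|^{-2d}$. The two kernel bounds give
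$$g(\theta)\asymp(|\theta|+1/\ell)^{-2d},\qquad\int g^2\asymp\ell\,\phi_d(1/\ell)^2.$$

Suppose first that the first term of $\delta_*$ in (2.8) is at least the second. Take $\ell=\lfloor T/(k_*\log p)\rfloor$, $r=g/\int g^2$ and $J=\emptyset$. Then $\phi_d(1/\ell)\asymp\delta_*$, $\ell^{2d-1}\le C\delta_*$ and $\sum_jr_j^2=2T/\int g^2$. These give (B.11).

Otherwise $K>k_*\log p$ and $(K/T)^{1-2d}\asymp\delta_*$. Take $\ell=\lfloor T/K\rfloor$ and $J=\{j:|j|<K/2\}$. Let $r_0$ be the convolution of $\Phi_{\lfloor T/2\rfloor}$ with the indicator of $|\theta|\le\pi K/(4T)$. On this interval $r_0\ge c$, so $\int gr_0\ge c\delta_*$. Also $r_0\le1$, and $r_0(\theta_j)\le CK/j^2$ for $j\notin J$. Hence $r=r_0/\int gr_0$ satisfies (B.11).

*Step 2: a prior on the errors.* Put $\kappa=k_*/40$ and $w=c_0\delta_*/\sqrt{k_*}$, where $c_0$ is a small constant. In Steps 2–4, $C$ does not depend on $c_0$. We have
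$$w\sqrt\kappa\,\sup r\le Cc_0,\qquad w^2\sum_{j\notin J}r_j^2\le Cc_0^2\log p,\qquad w^2\kappa^2\le c_0^2/\log p.\tag{B.12}$$

Draw an $n\times n$ matrix $X$ of independent Bernoulli$(\kappa/n)$ entries, independently of $\nu$. Obtain $A$ by zeroing every row and column of $X$ whose sum exceeds $10\kappa$. Put $\bar A=\mathbb EX$.

We use Theorem 2.1 of [10]. For a graph on $N$ vertices with independent edges of maximal probability $\bar d/N$, it gives the following with probability at least $1-1/N$. After the edges at any set of at most $10N/\bar d$ vertices are deleted, the adjacency matrix is within $C(\sqrt{\bar d}+\sqrt{d'})$ of the original mean in spectral norm, where $d'$ is the new maximal degree.

Here $N=2n$ and $\bar d=2\kappa$. By Chebyshev's inequality, the expected number of zeroed rows and columns is at most $2n/(81\kappa)$. By Markov's inequality, the event
$$\mathcal E=\{\|A-\bar A\|_2\le C\sqrt\kappa\}$$
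has probability at least $0.995$ for large $n$. Define
$$\Omega_1=\begin{pmatrix}I_n&-w\,\mathrm{diag}(\nu)A\\-wA'\mathrm{diag}(\nu)&I_n\end{pmatrix},\qquad\Sigma_1=\Omega_1^{-1},$$
and define $\bar\Sigma_1$ in the same way from $\bar A$. Put
$$S(\theta)=\bar\Sigma_1+r(\theta)(\Sigma_1-\bar\Sigma_1)\ \text{ on }\mathcal E,\qquad S(\theta)=\Sigma_1\ \text{ off }\mathcal E.$$
By (B.12), $\|S(\theta)-I\|_2\le Cc_0$.

Give the first $2n$ errors the spectral density matrix $gS$, which integrates to $\Sigma_1$. Let the remaining errors be independent standard white noise. Then $\Omega_\varepsilon=\mathrm{diag}(\Omega_1,I)$. Its rows have $\ell_1$ norm at most $5/4$, and their $q$th power sums are at most $1+10\kappa w^q\le1+s_p/4\le s_p$. Condition 1 holds for large $L$.

*Step 3: concealing the frequencies in $J$.* Let $c_j=(2T)^{-1/2}(\mathrm{cas}(t\theta_j))_{t\le T}$. These vectors are restrictions of an orthonormal basis of $\mathbb R^{2T}$. Given $(\nu,A)$, the first $2n$ columns of $E$ have the law of
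$$\sum_j\sqrt{g(\theta_j)}\,c_j\xi_j',\qquad\xi_j\sim N(0,S(\theta_j))\text{ independent}.$$
Indeed, $\mathrm{cas}\,a\ \mathrm{cas}\,b=\cos(a-b)+\sin(a+b)$, and the sine terms cancel by evenness. The grid integrates the cosine terms exactly, because they have degree less than $2T$.

Choose a deterministic $F$ with $F'F=TI_K$ whose column space contains $c_j$ for all $j\in J$. Given $(\nu,A)$, draw $\zeta_j\sim N(0,3I-S(\theta_j))$ for $j\in J$, independently of each other and of $E$. Define the $2n\times K$ matrix $\Delta$ by
$$F\Delta'=\sum_{j\in J}\sqrt{g(\theta_j)}\,c_j\zeta_j'.$$
Let $B$ be $B_0$ with its first $2n$ rows replaced by $\Delta$. Since $\xi_j+\zeta_j\sim N(0,3I)$ for $j\in J$, the data carry information on $(\nu,A)$ only through $(\xi_j)_{j\notin J}$.

If $J=\emptyset$, then $\Delta=0$. Otherwise $K\ge\log p$. Chi-square tail bounds then show that, with probability tending to one, every row of $\Delta$ has squared norm at most $CK\sup g/T\le C\delta_*$. On this event, Conditions 2 and 3(a) hold. Moreover, by the Woodbury formula, the leading $2n\times2n$ block of $\Omega$ differs from $\Omega_1$ in Frobenius norm by at most
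$$C\|\Delta\|_F^2/p\le C\delta_*.\tag{B.13}$$

*Step 4: testing one sign.* Fix $i$. Call a column crowded if its sum in $X$ over the rows other than $i$ exceeds $10\kappa-1$. Condition on the other signs, the other rows of $X$, and the entries of row $i$ in the crowded columns. Call this information $\mathcal F$.

It determines all rows of $A$ except the $i$th row $a$. That row vanishes on crowded columns and satisfies $\|a\|_2^2\le10\kappa$. On the other columns it is bounded entrywise by independent Bernoulli$(\kappa/n)$ variables.

Suppose $\mathbb P(\mathcal E\mid\mathcal F)>0$. Let $R$ and $\bar R$ be the inverses of $\Omega_1$ and $\bar\Sigma_1^{-1}$ with row and column $i$ removed, and put $V_j=\bar R+r_j(R-\bar R)$. These matrices are $\mathcal F$-measurable and within $Cc_0$ of the identity.

List coordinate $i$ first, pad $a$ with zeros, and define
$$\widetilde S_j=\begin{pmatrix}1&\nu_ir_jw\,a'R\\\nu_ir_jw\,Ra&V_j\end{pmatrix}.$$
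This matrix is also within $Cc_0$ of the identity, for every possible $a$. On $\mathcal E$, block inversion of $\Omega_1$ and $\bar\Sigma_1^{-1}$ gives
$$\|S(\theta_j)-\widetilde S_j\|_F\le Cr_jw^2\kappa+C|1-r_j|\,w\kappa/\sqrt n.$$
By (B.12) and $\sum_{j\notin J}(1-r_j)^2\le CT\le Cn$, the squares of these norms sum over $j\notin J$ to at most $Cc_0^2$. This sum bounds the Kullback–Leibler divergence up to a constant. By Pinsker's inequality, replacing each $S(\theta_j)$ by $\widetilde S_j$ changes the conditional law of $(\xi_j)_{j\notin J}$ by at most $Cc_0+\mathbb P(\mathcal E^c\mid\mathcal F)$ in total variation.

For either value of $\nu_i$, compare the resulting mixture over $a$ with $\bigotimes_{j\notin J}N(0,\mathrm{diag}(1,V_j))$. Let $\widetilde a$ be a conditionally independent copy of $a$, and put $M_j=RV_j^{-1}R$, so that $\|M_j\|_2\le2$. With expectations conditional on $\mathcal F$, Gaussian integration gives
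$$1+\chi^2=\mathbb E\prod_{j\notin J}(1-r_j^2w^2\,a'M_j\widetilde a)^{-1}.$$
Expand each factor as a geometric series, which converges absolutely by (B.12). The coefficients are nonnegative, and
$$\mathbb E\prod_{l=1}^ua'M_{j_l}\widetilde a=\Big\langle\mathbb Ea^{\otimes u},\Big(\bigotimes_lM_{j_l}\Big)\mathbb Ea^{\otimes u}\Big\rangle\le2^u\,\mathbb E(a'\widetilde a)^u.$$
Moreover, $a'\widetilde a$ is dominated by a Binomial$(n,\kappa^2/n^2)$ variable. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, we get
$$1+\chi^2\le\mathbb E\exp\Big(4w^2\sum_{j\notin J}r_j^2\,a'\widetilde a\Big)\le\exp\big(\kappa^2p^{Cc_0^2}/n\big).$$
For small $c_0$ this tends to one, because $p\ge k_*^{2+c}$.

The conditional distance between the two hypotheses is thus at most $2\mathbb P(\mathcal E^c\mid\mathcal F)+Cc_0+o(1)$. This bound is trivially true when $\mathbb P(\mathcal E\mid\mathcal F)=0$. Its average is at most $0.02$ for small $c_0$, so (B.10) holds.

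*Step 5: from signs to matrix losses.* On $\mathcal E$ we have $\|A\mathbf 1-\kappa\mathbf 1\|_2^2\le C\kappa n$. For large $s_p$, all but $n/8$ rows of $A$ therefore have sum at least $\kappa/2$. So with probability at least $0.31$, any sign estimator errs on at least $n/8$ of these rows. Let $\widehat A$ be any estimator of the block $w\,\mathrm{diag}(\nu)A$.

First estimate $\nu$ by the signs of $\widehat A\mathbf 1$. A wrong sign in such a row makes the row sum wrong by at least $w\kappa/2$. The spectral norm error is then at least $cw\kappa\ge c'\sqrt{k_*}\delta_*$.

Next estimate $\nu_i$ according to whether the positive or the negative part of row $i$ of $\widehat A$ has the larger Euclidean norm. This rule is correct if the row error is less than half the norm of the true row. The squared Frobenius error is then at least $cnw^2\kappa\ge c'p\delta_*^2$.

The prior lies in $\mathcal P$ with probability tending to one, so both lower bounds for $\Omega_\varepsilon$ follow. They carry over to $\Omega$ by (B.13), once $s_p$, and hence $k_*$, exceeds a large constant.

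*Step 6: the term $T^{d-1/2}$.* Let the error coordinates be independent, with unit variance and spectral density $g$ proportional to $|\theta|^{-2d}$. The largest eigenvalue $\mu$ of their $T\times T$ autocovariance matrix satisfies $T\ge\mu\ge\int\Phi_Tg\ge cT^{2d}$. Let $F/\sqrt T$ consist of its $K$ leading eigenvectors.

Put $\epsilon=0.02\sqrt{\mu/T}$. Obtain $B$ by placing $\epsilon\nu$ in the first $n$ entries of the first column $b_0$ of $B_0$. These models lie in $\mathcal P$. Flipping $\nu_i$ shifts a Gaussian mean by Mahalanobis distance $0.04$, so (B.10) holds.

The columns of $B$ are orthogonal. Hence the first $n$ coordinates of $\Omega b_0/\|b_0\|_2$ are
$$-\frac{\epsilon\|b_0\|_2}{1+\|b_0\|_2^2+n\epsilon^2}\,\nu,$$
each of magnitude at least $c\epsilon/\sqrt p$. Apply any estimator of $\Omega$ to the known unit vector $b_0/\|b_0\|_2$ and read off the signs. By (B.10), its spectral norm error is at least $c\epsilon\ge c'T^{d-1/2}$ with probability at least $0.32$. The larger of this bound and that of Step 5 is at least half their sum, which completes the proof. □

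## References

[1] Ammon, D., Hartl, T., and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

[2] Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607.

[3] Cai, T. T., Liu, W., and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Annals of Statistics*, 44:455–488.

[4] Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40:1935–1967.

[5] Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society, Series B*, 75:603–680.

[6] Fan, J., Liu, H., and Wang, W. (2018). Large covariance estimation through elliptical factor models. *Annals of Statistics*, 46:1383–1414.

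[7] Grafakos, L. (2014). *Classical Fourier Analysis*, 3rd edition. New York: Springer.

[8] Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101.

[9] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338.

[10] Le, C. M., Levina, E., and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51:538–561.

[11] Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *Journal of Multivariate Analysis*, 135:153–162.

[12] Schur, F. and Peters, J. (2024). DecoR: deconfounding time series with robust regression. arXiv preprint.

[13] Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. *Annals of Statistics*, 47:1321–1350.

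[14] Sun, Q., Zhou, W.-X., and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association*, 115:254–265.

[15] Tang, C. Y., Fan, Y., and Kong, Y. (2020). Precision matrix estimation by inverse principal orthogonal decomposition. *Communications in Mathematical Research*, 36:68–92.

[16] Zhai, P. S., Kolar, M., and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.

[17] Zhai, P. S., Zhong, P.-S., and Wu, W. B. (2026). High-dimensional Gaussian graphical model testing for long-memory time series. arXiv:2609.30565.

[18] Zygmund, A. (1959). *Trigonometric Series*, Volume II, 2nd edition. Cambridge: Cambridge University Press.
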